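# Controlling the False Discovery Rate with Gaussian Mirrors under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian mirror (GM) method of Xing, Zhao and Liu controls the false discovery rate (FDR) asymptotically when the estimated null coefficients are weakly dependent. We remove the dependence assumption. Suppose the mirror statistics are standardized and at most $p/(\log p)^\theta$ of the $p$ variables may be selected, where $\theta>1/2$. Then the asymptotic FDR is at most the nominal level for every sequence of full-rank designs. We require a diverging number of signals, non-vanishing power, and a polylogarithmic number of residual degrees of freedom. The exponent $1/2$ is sharp. With no limit on the number of selections, it suffices that the average null correlation tends to zero and that nearly duplicated estimates are rare. Both results extend to $p\ge n$ through a de-biased mirror statistic.

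## 1 Introduction

Variable selection in linear regression is hardest to calibrate when the estimated coefficients are strongly correlated. Consider the model
$$y=X\beta+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
with a deterministic $n\times p$ design $X=(x_1,\dots,x_p)$. Let $\mathcal S_0=\{j:\beta_j=0\}$ and let $\mathcal S_1$ be its complement. For a selected set $\hat{\mathcal S}$, put
$$\mathrm{FDP}=\frac{|\hat{\mathcal S}\cap\mathcal S_0|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$
The aim is to keep the FDR below a fixed level $q\in(0,1)$.

Xing, Zhao and Liu (2019) perturb one predictor at a time to obtain statistics that are symmetric under the null. They estimate the number of false discoveries by counting large negative statistics. Their main result for least squares, Theorem 4, gives $\mathrm{FDR}\le q+o(1)$ under three conditions:

- $p$ is a fixed fraction of $n$.
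- The average absolute correlation of the null estimates decays polynomially.
- The limiting FDP is below $q$ at some fixed threshold.

The last condition is used to keep the cutoff bounded. It places the result in the dense regime, where a positive fraction of the variables are signals and are selected. The second condition already fails when many treatments are compared with one control in a balanced layout, since all correlations between the contrasts then equal $1/2$.

Weak dependence is also the basis of the asymptotic theory for data splitting (Dai et al., 2023), symmetrized data aggregation (Du et al., 2023), one-at-a-time knockoffs (Guan et al., 2025) and the de-biased Lasso (Javanmard and Javadi, 2019). Further mirror constructions appear in Ke et al. (2020), Wu et al. (2026) and Papazoglou and Yin (2026). Zhang (2026) shows that the counting cutoff can fail badly for generic dependent symmetric scores.

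Other procedures give exact control for general designs. The knockoff filter (Barber and Candès, 2015) builds all its control variables jointly, and can lose its power under strong correlation (Li and Fithian, 2021). Conditional calibration (Fithian and Lei, 2022; Guan et al., 2025) solves a separate calibration problem for each variable.

For the Benjamini–Hochberg procedure with two-sided Gaussian tests, nominal control can fail under general correlation (Dobriban, 2026; Lei, 2026). Wei (2026) bounds its FDR by a multiple of $q\log(1/q)$ for all correlation matrices, through a maximal inequality for convex soft-threshold statistics. That paper is the closest to ours in technique.

In this paper we show that GM attains the level $q$ itself **with no condition on the correlations**, once the number of selections is limited to, say, $p/\log p$. The correlations among nulls, among signals, and between the two groups are all unrestricted. To our knowledge this is the first such guarantee for one-at-a-time mirrors with the counting cutoff. For the original cutoff, which has no such limit, we weaken the dependence condition and cover sparse signals as well as dense ones. One counterexample shows that the logarithmic exponents in both results are optimal.

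The argument does not rest on concentration of the FDP. Averaging over the mirror noise turns the number of false discoveries into an approximately convex function of the data. We extend Wei's inequality to allow for the true discoveries, which form a dependent and non-convex term. We then show that the nulls of any design split into two parts. One part has a stable count of negative statistics, and the other contributes a negligible share of the discoveries.

Sections 2 and 3 describe the procedure for $p<n$ and $p\ge n$. Section 4 establishes FDR control, Section 5 shows sharpness, and Section 6 discusses limitations. Proofs are in the Appendix.

**Notations.** Write $p_0=|\mathcal S_0|$, $p_1=|\mathcal S_1|$ and
$$\ell=\log(ep/p_1).$$
Limits are taken as $p\to\infty$ along an arbitrary sequence of models. The matrix $X_{-j}$ omits column $j$, and $P_{-j}^\perp$ projects onto the orthogonal complement of its column space. The standard normal density, distribution function and upper tail are $\phi,\Phi,\bar\Phi$. Constants $C$ may change from line to line.

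## 2 Gaussian Mirrors for OLS

### 2.1 The mirror with a budget

Let $X$ have rank $p<n$ and put $\Omega=(X^\top X)^{-1}$. Draw $z_1,\dots,z_p$ independently from $N(0,I_n)$, independently of $y$. Set $c_j=\|P_{-j}^\perp x_j\|/\|P_{-j}^\perp z_j\|$. Let $\hat\beta_j^\pm$ be the coefficients of $x_j\pm c_jz_j$ in the ordinary least squares (OLS) regression of $y$ on these two columns and $X_{-j}$. We use
$$M_j=\frac{|\hat\beta_j^++\hat\beta_j^-|-|\hat\beta_j^+-\hat\beta_j^-|}{\sqrt{\Omega_{jj}}}.\tag{1}$$
This is the statistic of Xing, Zhao and Liu when the columns are scaled to have $\Omega_{jj}=1$. For $t>0$ define
$$R(t)=\#\{j:M_j\ge t\},\quad R^-(t)=\#\{j:M_j\le -t\},\quad V(t)=\#\{j\in\mathcal S_0:M_j\ge t\}.$$

**Algorithm 1 (GM with budget $B$).**

1. Compute $M_1,\dots,M_p$.
2. Let $\tau$ be the smallest positive $t\in\{|M_1|,\dots,|M_p|\}$ with $R^-(t)\le qR(t)$ and $R(t)\le B$. Set $\tau=\infty$ if there is none.
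3. Output $\hat{\mathcal S}=\{j:M_j\ge\tau\}$.

The choice $B=p$ gives the original selection rule. The algorithm does not use $\sigma$.

### 2.2 An idealized mirror statistic

For deterministic unit vectors $u_j\in\mathbb R^n$, write
$$\mu_j=\frac{u_j^\top x_j\,\beta_j}{\sigma},\qquad Z_j=\mu_j+u_j^\top\xi,\qquad \rho_{jk}=u_j^\top u_k.\tag{2}$$
For OLS we take $u_j=P_{-j}^\perp x_j/\|P_{-j}^\perp x_j\|$. Then $Z_j$ is the usual $z$-score, $\mu_j=\beta_j/(\sigma\sqrt{\Omega_{jj}})$, and $\rho_{jk}=\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$.

**Assumption 1 (low-dimensional case).** The statistics are given by (1), $p_1\to\infty$, and $(n-p)/\ell^3\to\infty$.

**Lemma 1.** *Under Assumption 1, there are independent standard normal variables $W_1,\dots,W_p$, independent of $\xi$, and a deterministic positive $\eta=o(\ell^{-1/2})$ such that $M_j^\circ=|Z_j|-|W_j|$ satisfies*
$$\#\{j:|M_j/\sigma-M_j^\circ|>\eta\}=o_P(p_1).\tag{3}$$

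Coupling with ideal statistics is also used, for approximate knockoffs, by Fan et al. (2023).

## 3 Gaussian Mirrors in High Dimensions

When $p\ge n$, we replace the OLS score by the de-biased score of Zhang and Zhang (2014). Let the $u_j$ be unit vectors determined by $X$, and let $\tilde\beta$ and $\hat\sigma$ be estimators. Run Algorithm 1 with
$$M_j=|u_j^\top(y-X_{-j}\tilde\beta_{-j})|-\hat\sigma\,|u_j^\top z_j|,\tag{4}$$
and keep the definitions in (2).

**Assumption 2 (high-dimensional case).** The statistics are given by (4), $p_1\to\infty$, $\hat\sigma/\sigma=1+o_P(1/\ell)$, and
$$\|\tilde\beta-\beta\|_1\max_{j\ne k}|u_j^\top x_k|=o_P(\sigma\ell^{-1/2}).$$

For example, suppose $\|x_j\|^2=n$ and the compatibility constant is bounded away from zero. A suitably tuned Lasso then has $\|\tilde\beta-\beta\|_1=O_P(\sigma p_1\sqrt{\log p/n})$ (Bühlmann and van de Geer, 2011, Section 6.2). If also $\max_{j\ne k}|u_j^\top x_k|=O(\sqrt{\log p})$, the displayed condition holds when $p_1\log^{3/2}p=o(\sqrt n)$. The Lasso need not select all the signals.

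**Lemma 2.** *The conclusion of Lemma 1 also holds under Assumption 2.*

The remaining arguments use only (2), (3) and $p_1\to\infty$, so they treat both cases together.

## 4 Theoretical Properties

Throughout this section Assumption 1 or Assumption 2 is in force. Call a random cutoff $\tau\in(0,\infty]$ *admissible* if $R^-(\tau)\le qR(\tau)$, and put $\hat{\mathcal S}=\{j:M_j\ge\tau\}$. This includes Algorithm 1 and its variant with $1+R^-$ in place of $R^-$.

**Assumption 3 (non-negligible selection).**
$$\lim_{\gamma\downarrow0}\limsup_{p\to\infty}P\big(0<|\hat{\mathcal S}|<\gamma p_1\big)=0.$$

This replaces the condition on the limiting FDP. It holds whenever a fixed fraction of the signals is found with probability tending to one, and it allows $p_1$ to grow arbitrarily slowly. Corollary 1 gives a sufficient condition on $\beta$.

For independent standard normal $Z,W$ and $t\ge0$, define
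$$h(x)=(2\Phi(x)-1)_+,\qquad G(t)=P(|Z|-|W|\ge t),\qquad \kappa_t(z)=\frac{2\bar\Phi(|z|+t)}{G(t)},$$
$$g(x)=\sqrt{2/\pi}\;x_+,\qquad H(t)=\mathbb E\,g(|Z|-t).$$
The first lemma averages out the mirror noise.

**Lemma 3.** *For any deterministic index set $\mathcal J$, uniformly in $t\ge0$,*
$$\#\{j\in\mathcal J:M_j^\circ\ge t\}=(1+o_P(1))\sum_{j\in\mathcal J}h(|Z_j|-t)+o_P(p_1),$$
$$\#\{j\in\mathcal J:M_j^\circ\le -t\}=(1+o_P(1))\,G(t)\sum_{j\in\mathcal J}\kappa_t(Z_j)+o_P(p_1).$$

The convex function $g$ dominates $h$, and $H(t)/G(t)\to1$ as $t\to\infty$. Replacing $h$ by $g$ therefore costs nothing asymptotically at high thresholds. This feature of the mirror statistic lets us reach the level $q$ without an extra constant.

**Lemma 4.** *Let $K=-K$ be a closed convex subset of $\mathbb R^n$, let $u$ be a unit vector, and let $\xi^\perp$ be standard normal on $u^\perp$. For $0<z\le z'$,*

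*(i) $P(\xi^\perp+z'u\in K)\le P(\xi^\perp+zu\in K)$;*

*(ii) $P(\xi^\perp+zu\notin K,\ \xi^\perp+z'u\in K)\le(z'-z)/z$.*

**Lemma 5.** *Let $\mathcal G\subset\mathcal S_0$ have $m\ge1$ elements, and put $A(t)=\sum_{j\in\mathcal G}g(|Z_j|-t)$. Let $N\in[0,p_1]$ be any $p_1$-Lipschitz function of $\xi$. For $\alpha\in(0,1)$ and $b\ge2$, define*
$$\Psi=\sup\Big\{\frac{A(t)}{A(t)+N}:\ 0\le t\le b,\ \ mH(t)\le\alpha\big(A(t)+N\big)\Big\},$$
*with $\sup\emptyset=0$. If $\Delta=b^{-1/4}p_1/(mH(b))<1$, then*
$$\mathbb E\Psi\le\alpha\,\frac{1+4b^{-1/4}}{1-\Delta}.$$

Lemma 5 is a finite-sample bound that does not involve the correlations. Lemma 4(i) is classical. Its use with hinge functions in a first-crossing argument is due to Wei (2026, Theorem 3.1), whose result corresponds to $N=0$. The summation by parts goes back to Benjamini and Yekutieli (2001). To admit the term $N$, which will count true discoveries, we add Lemma 4(ii) and a random rounding of $N$.

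We turn to the negative statistics. For an index set $\mathcal G$, let
$$\bar\rho(\mathcal G)=\frac1{|\mathcal G|^2}\sum_{j,k\in\mathcal G}|\rho_{jk}|,\qquad f_r(\mathcal G)=\frac{\#\{(j,k)\in\mathcal G^2:|\rho_{jk}|>r\}}{|\mathcal G|^2}.$$
Both are zero for the empty set.

**Lemma 6.** *Let $\mathcal G\subset\mathcal S_0$ be nonempty, let $a\le b$ with $a\to\infty$, and fix $r\in(0,1)$. If $\bar\rho(\mathcal G)\to0$ and $b\,f_r(\mathcal G)\to0$, then*
$$\inf_{a\le t\le b}\ \frac1{|\mathcal G|}\sum_{j\in\mathcal G}\kappa_t(Z_j)\ge1-o_P(1).$$

Every design has a set of this kind outside which large null scores are exceptionally rare.

**Lemma 7.** *Suppose $\ell\to\infty$. Fix $\theta_1>1/2$ and put $a=\sqrt{2\theta_1\log\ell}$. There are a fixed $r\in(0,1)$ and deterministic, possibly empty, sets $\mathcal G\subset\mathcal S_0$ with $\bar\rho(\mathcal G)\to0$ and $\sqrt\ell\,f_r(\mathcal G)\to0$ such that, with probability tending to one,*
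$$\#\{j\in\mathcal S_0\setminus\mathcal G:|Z_j|\ge t\}\le p\exp\Big(-\frac{t^2}2-\frac{t^{3/2}}{16}\Big)\quad\text{for all }t\in\{a,a+1,\dots\}.$$

The last lemma is a version of the law of large numbers used by Xing, Zhao and Liu.

**Lemma 8.** *If $\bar\rho(\mathcal S_0)\to0$, then $\sup_{t>0}\{V(t)-R^-(t)\}\le o_P(p)$. This remains true if each $M_j$ is multiplied by a deterministic $s_j>0$.*

**Theorem 1.** *Suppose Assumption 1 or 2 holds, and let $\tau$ be an admissible cutoff satisfying Assumption 3. Then*
$$\limsup_{p\to\infty}\mathrm{FDR}\le q$$
*in each of the following cases.*

*(a) **Arbitrary design.** $|\hat{\mathcal S}|\le B$ for a deterministic $B=o(p)$ with $B\le p\,\ell^{-\theta}$, for some fixed $\theta>1/2$. In particular, one may take $B=p/(\log p)^\theta$.*

*(b) **No budget.** $\bar\rho(\mathcal S_0)\to0$, and $\sqrt\ell\,f_r(\mathcal S_0)\to0$ for some fixed $r\in(0,1)$.*

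*If $p_1\asymp p$, part (b) also holds after any deterministic positive rescaling of the individual $M_j$.*

Condition (b) follows from $\bar\rho(\mathcal S_0)=o(\ell^{-1/2})$. If the correlations between distinct nulls stay bounded away from $\pm1$, or if $p_1\asymp p$, it reduces to $\bar\rho(\mathcal S_0)\to0$.

In the dense regime, Theorem 1 therefore gives the conclusion of Theorem 4 of Xing, Zhao and Liu for their unstandardized statistic. It needs no rate for $\bar\rho$, and only $n-p\to\infty$. (Their dependence assumption is printed for the inverse of the null Gram matrix. We read it for the null block of $\Omega$, which governs the correlations in their proof.)

**Corollary 1.** *Suppose Assumption 1 or 2 holds, and some $\mathcal L\subset\mathcal S_1$ satisfies*
$$\liminf|\mathcal L|/p_1>0,\qquad \min_{j\in\mathcal L}|\mu_j|-\sqrt{2\ell}\to\infty.$$
*Then Algorithm 1 with any $B\ge\min(2p_1,p)$ selects all but $o_P(p_1)$ members of $\mathcal L$, so Assumption 3 holds. In particular, if $B=p/\log p\ge2p_1$, then $\limsup\mathrm{FDR}\le q$ whatever the correlations $\rho_{jk}$.*

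The signals outside $\mathcal L$ may have any size.

## 5 Sharpness of the Conditions

The exponent $1/2$ cannot be lowered in either part of Theorem 1, even when all signals are very strong.

**Theorem 2.** *Fix $q\in(0,1)$ and $\theta\in(0,1/2)$. There is a sequence of full-rank models with $n=2p$, $p_1=\lfloor\sqrt p\rfloor$, $\mu_j=p$ on $\mathcal S_1$, and $\bar\rho(\mathcal S_0)=o(\ell^{-\theta})$ such that Algorithm 1 with the statistics (1) has*
$$\liminf_{p\to\infty}\mathrm{FDR}>q$$
*for every budget $B\ge p/(\log p)^\theta$, including $B=p$.*

Assumptions 1 and 3 hold in this example, and $f_r(\mathcal S_0)\le\bar\rho(\mathcal S_0)/r=o(\ell^{-\theta})$.

The example also explains the exponent. At a threshold $t\approx\sqrt{2\ell}$, negative statistics come from scores within about $1/t$ of zero. If the nulls form far fewer than $\sqrt\ell$ nearly constant blocks, no block is likely to lie so close to zero. The blocks then add nothing to the estimated FDP at that threshold, yet they can cause false discoveries at a lower one.

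## 6 Discussion

The results are asymptotic, and the errors in our proof decay slowly. They do not replace finite-sample methods when $p$ is moderate. They also concern the mean of the FDP and make no claim about its concentration.

Some condition like Assumption 3 is needed for Algorithm 1. With an orthogonal design and sparse, negligibly small signals, the largest $|M_j|$ has a positive sign with probability about $1/2$, and a selection is then made although almost all candidates are null.

Outside the dense regime our proof uses the standardization in (1). In high dimensions we treat the de-biased statistic (4). Its usual sparsity requirement is stronger than the one Xing, Zhao and Liu state for their post-selection statistic, which we do not analyze. The boundary case $\theta=1/2$ remains open.

## 7 Appendix

### 7.1 Preliminaries

Dividing all statistics and cutoffs by $\sigma$, we take $\sigma=1$. Since $Z+W$ and $Z-W$ are independent, $G(t)=2\bar\Phi(t/\sqrt2)^2$. The bounds $x\le\phi(x)/\bar\Phi(x)\le x+1/x$ give, for $t>0$,
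$$t\le-\frac{G'(t)}{G(t)}\le t+\frac2t,\qquad -\frac{H'(t)}{H(t)}\ge t,\qquad G(t)\sim H(t)\sim\frac{2e^{-t^2/2}}{\pi t^2}\quad(t\to\infty).\tag{5}$$
Together with the symmetry of $|Z|-|W|$, they also give, for $t\ge1$,
$$\mathbb E\kappa_t(Z)=1,\qquad \kappa_t(z)\le Cte^{-t|z|},\qquad \kappa_t(z)/t^2\text{ is nonincreasing in }t.\tag{6}$$

We use $P(|Z|\ge x)\le e^{-x^2/2}$ for $x\ge0$, and two classical theorems.

- **Prékopa (1973).** Integrating out some coordinates of a log-concave function yields a log-concave function.
- **Gebelein (1941).** If $(Z_1,Z_2)$ is bivariate normal with correlation $\rho$, then square-integrable functions of $Z_1$ and of $Z_2$ have absolute correlation at most $|\rho|$.

### 7.2 Proofs

**Proof of Lemma 1.** Let $\nu=n-p$. Let $\hat\epsilon$ and $w_j$ be the projections of $y$ and $z_j$ onto the orthogonal complement of the column space of $X$. With $v_j=u_j^\top z_j$, we have $P_{-j}^\perp z_j=v_ju_j+w_j$. Also $\|P_{-j}^\perp x_j\|=\Omega_{jj}^{-1/2}$.

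The mirror regression reparametrizes the regression on $(X,z_j)$. Comparing the coefficients of $z_j$ and $x_j$ gives
$$c_j(\hat\beta_j^+-\hat\beta_j^-)=\lambda_j:=\frac{w_j^\top\hat\epsilon}{\|w_j\|^2},\qquad \hat\beta_j^++\hat\beta_j^-=\sqrt{\Omega_{jj}}\,(Z_j-\lambda_jv_j).$$
Hence $M_j=|Z_j-\lambda_jv_j|-|\lambda_j|(v_j^2+\|w_j\|^2)^{1/2}$.

Put $W_j=z_j^\top\hat\epsilon/\|\hat\epsilon\|$. Given $\xi$, these variables are independent standard normals. Since $\lambda_j=W_j\|\hat\epsilon\|/\|w_j\|^2$,
$$|M_j-M_j^\circ|\le\frac{2|W_jv_j|\,\|\hat\epsilon\|}{\|w_j\|^2}+|W_j|\,\Big|\frac{\|\hat\epsilon\|}{\|w_j\|}-1\Big|.$$

By Assumption 1 we can choose $\omega$ with $\omega^2/\ell\to\infty$ and $\omega^4\ell/\nu\to0$. By Gaussian concentration, the four quantities $|W_j|$, $|v_j|$, $|\|w_j\|-\sqrt\nu|$ and $|\|\hat\epsilon\|-\sqrt\nu|$ are all at most $\omega$, except with probability $Ce^{-\omega^2/8}$. When they are, the last display is at most $\eta=C\omega^2/\sqrt\nu=o(\ell^{-1/2})$. The expected number of exceptional indices is at most $Cpe^{-\omega^2/8}=o(p_1)$. ∎

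**Proof of Lemma 2.** Take $W_j=u_j^\top z_j$. Then
$$|M_j-M_j^\circ|\le\|\tilde\beta-\beta\|_1\max_{k\ne j}|u_j^\top x_k|+|\hat\sigma-1|\,|W_j|.$$
Choose $\omega$ with $\omega^2/\ell\to\infty$ so slowly that $\omega|\hat\sigma-1|=o_P(\ell^{-1/2})$. Only $o_P(p_1)$ indices have $|W_j|>\omega$. Over the others the error is uniformly $o_P(\ell^{-1/2})$. With probability tending to one it is therefore below some deterministic $\eta=o(\ell^{-1/2})$. ∎

**Proof of Lemma 3.** Condition on $\xi$. Let $D(t)$, $t\in\mathbb R$, be either count, and let $d(t)$ be its conditional mean. For $t\ge0$ these means are $\sum_{j\in\mathcal J}h(|Z_j|-t)$ and $G(t)\sum_{j\in\mathcal J}\kappa_t(Z_j)$. Both $D$ and $d$ are nonincreasing, $d$ is continuous, and the conditional variance of $D(t)$ is at most $d(t)$.

Fix $\delta\in(0,1)$. Choose $\infty=t_0>\dots>t_I=-\infty$ such that $d(t_i)+p_1=p_1(1+\delta)^i$ for $i<I$, and $|\mathcal J|+p_1\le p_1(1+\delta)^I$. At the two endpoints $D=d$. By Chebyshev's inequality, $|D(t_i)-d(t_i)|\le\delta(d(t_i)+p_1)$ for all $i$, except with probability at most
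$$\sum_{i\ge1}\frac1{\delta^2p_1(1+\delta)^i}=\frac1{\delta^3p_1}\to0.$$
Monotonicity then gives
$$\frac{1-\delta}{1+\delta}\le\frac{D(t)+p_1}{d(t)+p_1}\le(1+\delta)^2\quad\text{for all }t.$$
As $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Lemma 4.** The function $z\mapsto P(\xi^\perp+zu\in K)$ is even, and it is log-concave by Prékopa's theorem. This proves (i).

For (ii), let $K^+=K+[0,\infty)u$ and $F(z)=P(\xi^\perp+zu\in K^+)$. The set $K^+$ is convex, so $F$ is log-concave. It is also nondecreasing. If the line $\xi^\perp+\mathbb Ru$ meets $K$, then by symmetry $\xi^\perp$ or $-\xi^\perp$ lies in $K^+$. Thus $F(z)\le2F(0)$ for all $z$, and we may assume $F(0)>0$.

If $\xi^\perp+z'u\in K$ and $\xi^\perp+zu\in K^+$, convexity gives $\xi^\perp+zu\in K$. The probability in (ii) is therefore at most
$$F(z')-F(z)\le\log\frac{F(z')}{F(z)}\le\frac{z'-z}{z}\log\frac{F(z)}{F(0)}\le\frac{z'-z}z\log2.\qquad∎$$

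**Proof of Lemma 5.** Put $\delta=b^{-1/4}$ and $b_0=b-\delta^2$, so that $b_0\ge b/2\ge1$. Fix $\alpha'\in(\alpha,1)$. Take a grid $0=t_0<\dots<t_I=b$ that contains $b_0$ and satisfies $\alpha H(t_i)<\alpha'H(t_{i+1})$ for all $i<I$.

*Step 1: rounding $N$.* Let $U$ be an independent uniform variable on $[0,1)$. Let $\tilde N$ be the smallest point of the lattice $\delta p_1(U+\mathbb Z)$ that is at least $N$. Given $U$, it has at most $3/\delta$ possible values.

Set $N_i=p_1$ if $t_i<b_0$, and $N_i=\tilde N$ otherwise. By (5), $H(b_0)\ge H(b)e^{\sqrt b/2}\ge H(b)/\delta$. Hence, for every $i$,
$$0\le N_i-N\le\Delta\,mH(t_i).\tag{7}$$

Let $\iota$ be the first $i$ with $mH(t_i)<\alpha'(A(t_i)+N_i)$, and let $\iota=\infty$ if there is none. If $t$ satisfies the constraint defining $\Psi$, then the largest grid point not exceeding $t$ satisfies this strict inequality. So $t_\iota\le t$. As $A$ is nonincreasing, (7) gives
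$$\Psi\le\frac{A(t_\iota)}{A(t_\iota)+N}\mathbf 1\{\iota<\infty\}\le\frac{\alpha'}{1-\Delta}\cdot\frac1m\sum_{j\in\mathcal G}\sum_{i=0}^I\frac{g(|Z_j|-t_i)}{H(t_i)}\mathbf 1\{\iota=i\}.\tag{8}$$
It suffices to show that the inner sum has mean at most $1+4\delta$ for each $j$.

*Step 2: change of measure.* Fix $j\in\mathcal G$. Write $\xi=\xi^\perp+s|Z_j|u_j$, where $\xi^\perp$, the sign $s$ and $|Z_j|$ are independent. Let $\zeta_i$ have density $2\phi(z)g(z-t_i)/H(t_i)$.

These laws increase with $i$ in the likelihood ratio order. We can therefore couple them so that $\zeta_0\le\dots\le\zeta_I$, independently of $(\xi^\perp,s,U)$. The overshoot $\zeta_i-t_i$ has density proportional to $xe^{-x^2/2-t_ix}$ on $x>0$, so its mean decreases with $i$. Thus
$$\mathbb E(\zeta_{i+1}-\zeta_i)\le t_{i+1}-t_i.\tag{9}$$

Put $\xi_i=\xi^\perp+s\zeta_iu_j$, and write $\iota(\xi_i)$ for $\iota$ computed from $(\xi_i,U)$. The mean of the inner sum in (8) equals
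$$\sum_{i=0}^IP(\iota(\xi_i)=i)\le1+\sum_{i<I}d_i,\qquad d_i=P(\iota(\xi_{i+1})>i)-P(\iota(\xi_i)>i).$$

*Step 3: bounding $d_i$.* Let $K_i(x)$ be the set of noise vectors for which $\alpha'(A(t_l)+N_l)\le mH(t_l)$ for all $l\le i$, when $\tilde N$ is replaced by the constant $x$. Then $\{\iota>i\}=\{\xi\in K_i(\tilde N)\}$. Because $\mathcal G\subset\mathcal S_0$, each $A(t)$ is an even convex function of $\xi$. So $K_i(x)$ is closed, convex and symmetric.

If $t_i<b_0$, the set $K_i(x)$ does not depend on $x$, and Lemma 4(i) gives $d_i\le0$.

If $t_i\ge b_0$, then
$$d_i\le P\big(\tilde N(\xi_i)\ne\tilde N(\xi_{i+1})\big)+\mathbb E\sum_xP\big(\xi_i\notin K_i(x),\ \xi_{i+1}\in K_i(x)\mid U\big),$$
where $x$ runs over the possible values of $\tilde N$ given $U$. Averaging over $U$ bounds the first term by $\mathbb E|N(\xi_{i+1})-N(\xi_i)|/(\delta p_1)$. By the Lipschitz condition and (9), this is at most $(t_{i+1}-t_i)/\delta$. Since $\zeta_i\ge1$, Lemma 4(ii) and (9) bound the second term by $3(t_{i+1}-t_i)/\delta$.

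Therefore $\sum_id_i\le4(b-b_0)/\delta=4\delta$. Insert this in (8) and let $\alpha'\downarrow\alpha$. ∎

**Proof of Lemma 6.** Let $L_t$ be the average in the statement, and write $f=f_r(\mathcal G)$. By (6), $\int|z|\kappa_t(z)\,dz\le C/t$. Since $\int\kappa_t\phi=1$ and $\phi$ is Lipschitz, it follows that $\int\kappa_t=\sqrt{2\pi}+O(1/t)$.

Standard bivariate normal densities with correlation in $[-r,r]$ are uniformly Lipschitz. Replacing such a density by its value at the origin gives, for $1\le s\le t$ and $|\rho_{jk}|\le r$,
$$\mathbb E[\kappa_s(Z_j)\kappa_t(Z_k)]=(1-\rho_{jk}^2)^{-1/2}+O(1/s).$$
For all other pairs, (6) places this expectation in $[0,Cs]$. The leading term above does not depend on $s$ or $t$, so
$$\mathbb E(L_a-1)^2\le C\{\bar\rho(\mathcal G)+1/a+af\}\to0,\qquad \mathbb E(L_t-L_s)^2\le C(1/s+tf).$$

Fix $\delta\in(0,1)$ and let $t_i=a(1+\delta)^i$, stopping at the first point that is at least $b$. Summing two geometric series yields
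$$\sum_i\mathbb E|L_{t_{i+1}}-L_{t_i}|\le C_\delta\{a^{-1/2}+(bf)^{1/2}\}\to0.$$
Thus $\max_i|L_{t_i}-1|=o_P(1)$. For $t\in[t_i,t_{i+1}]$, the monotonicity in (6) gives $L_t\ge L_{t_{i+1}}/(1+\delta)^2$. Let $\delta\downarrow0$. ∎

**Proof of Lemma 7.** Choose $\theta_2\in(1/2,\theta_1)$ and $0<r_0<r<1$ with $r_0^2\theta_1>\theta_2$. Put $\delta=a^{-1/4}$ and
$$(r_1,d_1)=(\delta,\delta),\qquad (r_2,d_2)=(r,\ell^{-\theta_2}).$$

Start from $\mathcal G=\mathcal S_0$. Suppose that, for some $i\in\{1,2\}$ and $k\in\mathcal G$, the set $\{j\in\mathcal G:|\rho_{jk}|>r_i\}$ has more than $d_i|\mathcal G|$ elements. Delete that set and call $k$ its *centre*, of type $i$. Repeat until no deletion is possible. The final set has $\bar\rho(\mathcal G)\le2\delta$ and $f_r(\mathcal G)\le\ell^{-\theta_2}$, as required.

Fix $t\ge a$. Call a centre of type $i$ *early* if it is among the first $\lceil t^2/d_i\rceil$ centres of that type. After that many deletions of type $i$, at most $pe^{-t^2}$ indices remain. So at most $2pe^{-t^2}$ indices are deleted with centres that are not early.

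Let $E_t$ be the event that $|Z_k|\le\delta t/2$ for all early centres of type 1, and $|Z_k|\le r_0t$ for all early centres of type 2. We have $\delta\ge t^{-1/4}$ and $\ell^{\theta_2}\le e^{\theta_2t^2/(2\theta_1)}$. Hence, for large $a$ and all $t\ge a$,
$$P(E_t^c)\le2t^2\big(\delta^{-1}e^{-\delta^2t^2/8}+\ell^{\theta_2}e^{-r_0^2t^2/2}\big)\le e^{-t^{3/2}/16}.$$

Now let $j$ be deleted with an early centre $k$ of type $i$. Given $Z_j=z$ with $|z|\ge t$, the score $Z_k$ is normal with variance at most one and mean of absolute value at least $r_it$. Thus, for large $a$,
$$P(|Z_j|\ge t,\ E_t)\le e^{-t^2/2}\max\big\{e^{-\delta^2t^2/8},\,e^{-(r-r_0)^2t^2/2}\big\}\le e^{-t^2/2-t^{3/2}/8}.$$

The count in the lemma, multiplied by $\mathbf 1_{E_t}$, therefore has mean at most $3pe^{-t^2/2-t^{3/2}/8}$. By Markov's inequality, the asserted bound fails at $t$ with probability at most $4e^{-t^{3/2}/16}$. The sum over $t=a,a+1,\dots$ tends to zero. ∎

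**Proof of Lemma 8.** For $j\in\mathcal S_0$ put $Y_j=s_j(M_j^\circ+\eta)$. By (3), uniformly in $t>0$,
$$V(t)-R^-(t)\le\#\{j\in\mathcal S_0:Y_j\ge t\}-\#\{j\in\mathcal S_0:Y_j\le-t\}+o_P(p).$$
A null $M_j^\circ$ has a bounded symmetric density, so the means of the two counts differ by at most $C\eta p$.

Conditioning on $\xi$ and applying Gebelein's inequality shows that each count has variance at most $p_0^2\bar\rho(\mathcal S_0)=o(p^2)$. Fix $\delta>0$ and apply Chebyshev's inequality at $O(1/\delta)$ thresholds between which the means change by at most $\delta p$. By monotonicity, with probability tending to one each count is uniformly within $2\delta p$ of its mean. Let $\delta\downarrow0$. ∎

**Proof of Theorem 1.** Passing to subsequences, we may assume that $\ell$ is bounded or tends to infinity.

Suppose $\ell$ is bounded, so that $p_1\asymp p$. In case (a), $B=o(p_1)$, and Assumption 3 gives $P(\hat{\mathcal S}\ne\emptyset)\to0$. In case (b), with or without rescaling, Lemma 8 gives $V(\tau)\le qR(\tau)+o_P(p_1)$. Assumption 3 then yields $\mathrm{FDP}\le q+o_P(1)$, which suffices.

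From now on $\ell\to\infty$, so $p_0\sim p$. Fix $\gamma\in(0,1)$ and $\alpha\in(q,1)$. Write $R=R(\tau)$, $V=V(\tau)$ and $\mathcal E=\{R\ge\gamma p_1\}$. On $\mathcal E$ the cutoff is finite, and every $o_P(p_1)$ term is $o_P(R)$.

*Step 1: the cutoff is large.* Let $Q$ be a median of $\{|Z_j|:j\in\mathcal S_0\}$. It is at most twice their average, so $Q=O_P(1)$. By (3) and Lemma 3, with probability tending to one,
$$R^-(\tau)+p_1\ge\frac p2\,\bar\Phi(\tau+Q+1).\tag{10}$$

In case (b), Lemma 8 gives $R^-(\tau)\le q(V+p_1)\le qR^-(\tau)+o_P(p)$. Hence $R^-(\tau)=o_P(p)$, and $\tau\to\infty$ in probability by (10). Take $\mathcal G=\mathcal S_0$, and take a deterministic $a\to\infty$ with $P(\tau\ge a+1)\to1$.

In case (a), the left side of (10) is eventually at most $2p\ell^{-\theta}$. Hence $\tau\ge(1-o_P(1))\sqrt{2\theta\log\ell}$. Take $\theta_1\in(1/2,\theta)$, and take $a$ and $\mathcal G$ from Lemma 7. Again $P(\tau\ge a+1)\to1$.

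*Step 2: nulls outside $\mathcal G$ are negligible.* Work on $\mathcal E\cap\{\tau\ge a+1\}$ and put $t=\tau-\eta\ge a$. In case (a), choose $s\in\{a,a+1,\dots\}$ with $s\le t<s+1$. Since $M_j^\circ\le|Z_j|$, (3) and Lemma 7 bound the number of selected nulls outside $\mathcal G$ by
$$pe^{-s^2/2-s^{3/2}/16}+o_P(p_1).$$
The right side of (10) is at least $p\exp\{-s^2/2-O_P(s)\}$. The number in question is therefore $o_P(R^-(\tau)+p_1)$, which is $o_P(R)$ by admissibility. In case (b) there are no nulls outside $\mathcal G$.

Let $m=|\mathcal G|$ and define $A$ as in Lemma 5, with $A=0$ if $m=0$. In both cases, (3), Lemma 3 and $h\le g$ give
$$V\le(1+o_P(1))A(t)+o_P(R).\tag{11}$$

*Step 3: high cutoffs.* If $mH(a)\le\gamma^2p_1$, put $b=a$. Otherwise let $b>a$ solve $mH(b)=\gamma^2p_1$. In either case $\mathbb EA(b)\le\gamma^2p_1$. When $t\ge b$, (11) gives
$$\mathrm{FDP}\le\frac{A(b)}{\gamma p_1}+o_P(1),\tag{12}$$
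and the first term has mean at most $\gamma$. Along a subsequence with $b=a$, this proves $\limsup\mathbb E[\mathrm{FDP}\,\mathbf 1_{\mathcal E}]\le\gamma$. We may thus assume $b>a$. Then $b\to\infty$, and $b=O(\sqrt\ell)$ by (5).

*Step 4: the remaining cutoffs.* Suppose $a\le t<b$. Lemma 6 applies to $\mathcal G$ on $[a,b+1]$. Since $\eta b\to0$, (5) gives $G(t+2\eta)=(1+o(1))H(t)$ uniformly in this range. By (3) and Lemmas 3 and 6,
$$qR\ge R^-(\tau)\ge(1-o_P(1))\,mH(t)-o_P(p_1).$$
It follows that
$$mH(t)\le(q+o_P(1))R.\tag{13}$$

Put $N=\sum_{j\in\mathcal S_1}h(|Z_j|-b)$. As $h$ is 1-Lipschitz, $N$ is a $p_1$-Lipschitz function of $\xi$ with values in $[0,p_1]$. By (3) and Lemma 3, the number $T=R-V$ of true discoveries satisfies
$$|T-N|\le p_1(b-t)+o_P(p_1).$$
By (5), $H(t)\ge H(b)e^{b(b-t)/2}$. Hence
$$p_1(b-t)\le\frac{mH(t)}{\gamma^2}(b-t)e^{-b(b-t)/2}\le\frac{mH(t)}{\gamma^2b}=o_P(R),$$
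where the last step uses (13). So $T=N+o_P(R)$. Adding (11) gives
$$R\le(1+o_P(1))\big(A(t)+N\big).$$

Together with (13), this shows that $mH(t)\le\alpha(A(t)+N)$ outside an event of vanishing probability. It also shows that
$$1-\mathrm{FDP}=\frac TR\ge\frac N{A(t)+N}-o_P(1).$$
Thus $\mathrm{FDP}\le\Psi+o_P(1)$, with $\Psi$ as in Lemma 5. Here $\Delta=b^{-1/4}/\gamma^2\to0$, so $\limsup\mathbb E\Psi\le\alpha$.

Combining this with (12), and using $\mathrm{FDP}\le1$ to take expectations, we obtain
$$\limsup\mathrm{FDR}\le\alpha+\gamma+\limsup P(0<R<\gamma p_1).$$
Let $\alpha\downarrow q$ and $\gamma\downarrow0$. ∎

**Proof of Corollary 1.** Let $t$ be the midpoint of $\sqrt{2\ell}$ and $\min_{j\in\mathcal L}|\mu_j|$. Then $pG(t-\eta)=o(p_1)$. Every $|Z_j|$ is stochastically at least $|Z|$, so $P(M_j^\circ\le-t+\eta)\le G(t-\eta)$ for all $j$. By (3) and Markov's inequality, $R^-(t)$ and $V(t)$ are both $o_P(p_1)$.

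Also $P(M_j^\circ<t+\eta)\to0$ uniformly over $j\in\mathcal L$. So all but $o_P(p_1)$ members of $\mathcal L$ have $M_j\ge t$. With probability tending to one, $R^-(t)\le qR(t)$ and $0<R(t)\le B$. On that event $\hat{\mathcal S}\supset\{j:M_j\ge t\}$. The last assertion follows from Theorem 1(a). ∎

**Proof of Theorem 2.** Choose $\theta<\theta_1<\theta_2<1/2$ and put
$$J=\lceil\ell^{\theta_1}\rceil,\qquad d=\lfloor(p_0-p/\ell)/J\rfloor,\qquad m=p_0-Jd\sim p/\ell.$$
Divide the nulls into $J$ blocks of size $d$ and $m$ singletons. Let $\Omega$ have unit diagonal, entry $1-1/p$ between distinct members of a block, and zeros elsewhere. It is positive definite, so there is a $2p\times p$ matrix $X$ with $X^\top X=\Omega^{-1}$. Take $\beta_j=p$ on $\mathcal S_1$. Then $\bar\rho(\mathcal S_0)=O(1/J)=o(\ell^{-\theta})$.

Let $Y_i$ be the score of the first member of block $i$. The $Y_i$ are independent standard normals. With probability tending to one, every score in each block $i$ is within $p^{-1/3}$ of $Y_i$. After enlarging $\eta$, we may therefore replace these scores by $Y_i$ in (3) and Lemma 3. At both thresholds considered below, all but $o_P(p_1)$ signals have $M_j$ above the threshold.

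*The high threshold.* Fix $q'\in(0,q)$ and let $b$ solve $mG(b)=q'p_1/(1-q')$. Then $b\sim\sqrt{2\ell}$ and $pG(b)=O(\ell p_1)$. Since $\eta b\to0$, the singletons contribute $(1+o_P(1))mG(b)$ to each of $V(b)$ and $R^-(b)$.

With probability tending to one, $\ell^{-\theta_2}<|Y_i|<b-\eta$ for all $i$. The blocks then contribute $o_P(p_1)$ to $V(b)$. By (6), their contribution to $R^-(b)$ is at most
$$O_P\big(pG(b)\,b\,e^{-(b-\eta)\ell^{-\theta_2}}\big)+o_P(p_1)=o_P(p_1).$$
So $R^-(b)/R(b)\to q'$ in probability, and $R(b)=O_P(p_1)=o_P(B)$. With probability tending to one, the algorithm selects every $j$ with $M_j\ge b$. Hence
$$\mathrm{FDP}\ge\frac{V(b)}{V(b)+p_1}=q'+o_P(1).$$

*The low threshold.* Let $a\to\infty$ solve $JaG(a)=q/4$, so that $a=O(\sqrt{\log\ell})$. By (5),
$$2J\bar\Phi(a+1/a)\to\lambda:=\frac q{4e}\sqrt{\frac\pi2}.$$
The event $E=\{\max_i|Y_i|\ge a+1/a\}$ thus has probability tending to $1-e^{-\lambda}$. Since $h(1/a-\eta)\sim\sqrt{2/\pi}/a$, Lemma 3 gives $V(a)\ge d/(2a)$ on $E$, outside an event of vanishing probability.

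By (6), $J^{-1}\sum_i\kappa_{a-\eta}(Y_i)$ has mean one and variance at most $Ca/J\to0$. The singletons contribute only $O_P(mG(a))+o_P(p_1)$ to $R^-(a)$. Consequently
$$R^-(a)\le(1+o_P(1))JdG(a)=(1+o_P(1))\frac{qd}{4a}.$$
Moreover, $R(a)=O_P(pG(a)+p_1)=O_P(p/J)=o_P(B)$. So on $E$, outside an event of vanishing probability, the algorithm selects every $j$ with $M_j\ge a$. As $p_1=o(d/a)$, the FDP is then $1-o(1)$.

Combining the two thresholds and letting $q'\uparrow q$ gives
$$\liminf\mathrm{FDR}\ge q+(1-q)(1-e^{-\lambda})>q.\qquad∎$$
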